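# ON EIGENVALUES SKIPPED BY THE GENERALIZED DAVIDSON ALGORITHM WITH A NEARLY EXACT PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Generalized Davidson algorithm which computes the smallest eigenvalues of $A$ one after another, with a fixed positive definite preconditioner $M$, one random starting vector, no restarts and exact arithmetic. We show that it can skip a simple, well separated eigenvalue, even if $\kappa_2(MA)$ is arbitrarily close to one. For every large order $n$ we construct a pair with $\|I-MA\|_2\le 4/n$ and $\kappa_2(A)=O(n^5)$ for which, with high probability, the algorithm returns $\lambda_1$ and $\lambda_3$ instead of $\lambda_1$ and $\lambda_2$. This happens for every residual tolerance between $\exp(-n^c)$ and $n^{-C}$, where $c$ and $C$ are positive constants. In this example $\lambda_3$ has multiplicity four. If the pair may depend on the tolerance and $\kappa_2(A)$ is unrestricted, the failure occurs at arbitrarily small tolerances, with fixed $n$ and simple eigenvalues. For $M=A^{-1}$, in contrast, the probability of such a failure at tolerance $\epsilon$ is $O(\sqrt n\,\epsilon)$.

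KEYWORDS: eigenvalue problems, Generalized Davidson, misconvergence, lower bounds

AMS CLASSIFICATIONS: 65F15

## 1. Introduction.

The Generalized Davidson (GD) algorithm [4, 3] enlarges a subspace by the preconditioned residual of a Ritz pair. For symmetric positive definite $A$ and $M$, Oliveira [11] bounded its asymptotic convergence factor for the smallest eigenvalue in terms of $\kappa_2(MA)$ and $1-\lambda_1/\lambda_2$ alone. Here $\lambda_1<\lambda_2<\cdots$ are the distinct eigenvalues of $A$. Sharper estimates were later obtained by Ovtchinnikov [12] and, for the underlying steepest descent step, by Neymeyr [10].

The experiments in [11, Section 4] go further than the theorems there. They use a variant of GD which moves to the next Ritz pair once the current one has converged, and they compare the observed rates with the gaps $1-\lambda_j/\lambda_{j+1}$. This raises the question whether the theory extends to that variant. Do bounds on $\kappa_2(MA)$ and on the gaps determine a tolerance at which it reliably delivers $\lambda_1,\lambda_2,\dots$ from a random start?

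The local part of this question is well studied. For example, Cai, Bai, Pask and Sukumar [2] prove that preconditioned steepest descent, with the lower eigenvectors deflated, converges to $\lambda_j$ if its initial Rayleigh quotient lies in $(\lambda_j,\lambda_{j+1})$. One might hope that a random start makes such a hypothesis unnecessary. However, the search for $\lambda_2$ begins with a Ritz vector left behind by the search for $\lambda_1$, and this vector need not resemble a random one.

For the Lanczos method a random start is enough. Scott [13] showed how to construct misleading starting vectors, but the estimates in [6, 14, 9] show that a random vector is unlikely to be one of them. In practice eigensolvers do miss eigenvalues, above all multiple or tightly clustered ones, and McCombs and Stathopoulos [8] give a procedure for detecting this. Lee and Stewart [7] studied subspaces expanded by inexact residuals, where the targeted Ritz pair converges while the others stagnate. We know of no earlier proof that GD, with a fixed positive definite preconditioner and a random start, can find $\lambda_1$ and then skip a well separated $\lambda_2$ at very small tolerances.

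In this paper we give such examples, for the unrestarted algorithm in exact arithmetic and for large $n$. The first shows that no tolerance determined by $n$ and by bounds on $\kappa_2(MA)$ and the gaps is safe, if $\kappa_2(A)$ is unrestricted. The second has $\kappa_2(A)=O(n^5)$, a multiple $\lambda_3$, and relative gaps of at least $g$ between its first four distinct eigenvalues, where $n^{-1/2}\le g\le1/4$. This single pair $A,M$ defeats all tolerances from $n^{-C}$ down to $\exp(-n^{c/\sqrt g})$. With the exact preconditioner, a tolerance of order $g^2/\sqrt n$ already makes this failure unlikely.

Two effects are combined. Polynomials of degree $c\log n/\sqrt g$ cannot separate one eigenvector from a large nearby part of the spectrum. This is a standard device in lower bounds for Krylov methods; see, e.g., [1]. The new effect is that, within so few steps, a small defect in the preconditioner makes Ritz pairs which have never been targeted converge superlinearly to $\lambda_3$. They can even converge faster than the targeted pair, which is the opposite of the behavior in [7].

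Section 2 states the algorithm and treats $M=A^{-1}$. Section 3 constructs the examples and estimates the convergence of their Ritz pairs. The two main theorems are proved in Section 4, and Section 5 discusses their scope.

## 2. Generalized Davidson Algorithm for Several Eigenvalues.

We consider the variant described in [11, Section 4], with convergence decided by the residual test of [11, Algorithm 1]. In exact arithmetic only the subspaces matter, so we omit the orthogonalization.

ALGORITHM 1. – ***Sequential Generalized Davidson Algorithm***

The input is a vector $x\ne0$, a number $p$ of eigenvalues and a tolerance $\epsilon$.

1. Set $\mathcal V_1\leftarrow\operatorname{span}\{x\}$, $k\leftarrow1$, $\ell\leftarrow1$.
2. **while** $\ell\le p$ **do**

   (a) Compute the $\min(\ell,k)$th smallest Ritz value $\theta$ of $A$ on $\mathcal V_k$, a unit Ritz vector $u$, and $r=Au-\theta u$.

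   (b) If $\ell\le k$ and $\|r\|_2<\epsilon$, output $\theta$ and set $\ell\leftarrow\ell+1$.

   (c) Otherwise stop if $r=0$, and if not set $\mathcal V_{k+1}\leftarrow\mathcal V_k+\operatorname{span}\{Mr\}$ and $k\leftarrow k+1$.

Since $r\perp\mathcal V_k$ and $r^TMr>0$, we have $\dim\mathcal V_k=k$. We write $\theta_1\le\dots\le\theta_k$ for the Ritz values on $\mathcal V_k$. A *random start* is a vector $x$ with independent standard normal entries.

The following estimate is included for comparison. Its proof is the usual Ritz polynomial argument, as in [14].

THEOREM 2.1. *Let $A$ be symmetric positive definite of order $n\ge3$, let $M=A^{-1}$, and let $0<g<1$. For a random start, the probability that the first output of Algorithm 1 is at most $(1-g)\lambda_2$ and the second is at least $(1+g)\lambda_2$ does not exceed $\sqrt n\,\epsilon/(g^2\lambda_2)$.*

*Proof.* Let the second output occur at step $k$, with unit Ritz vector $z$. Since $Mr=u-\theta A^{-1}u$, the space $\mathcal V_k$ is spanned by $x',Ax',\dots,A^{k-1}x'$, where $x'=A^{1-k}x$. Let $S$ be the compression of $A$ to $\mathcal V_k$. Then $S^jx'=A^jx'$ for $j<k$, and the eigenvalues of $S$ are simple. For $f(s)=\prod_{i\ne2}(1-\theta_i/s)$ it follows that
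$$f(A)x=f(S)x=f(\theta_2)(z^Tx)z .$$

In the event considered, $\theta_1\le(1-g)\lambda_2$ and $\theta_2\ge(1+g)\lambda_2$. Comparing the factors one by one gives $|f(\lambda_2)/f(\theta_2)|\ge1-\theta_1/\lambda_2\ge g$. Thus, for a fixed unit eigenvector $v$ belonging to $\lambda_2$,
$$\epsilon>(\theta_2-\lambda_2)|v^Tz|\ge g^2\lambda_2|v^Tx|/\|x\|_2 .$$
The density of $v^Tx/\|x\|_2$ is at most $\sqrt{n/(2\pi)}$, which gives the bound. $\square$

## 3. Rates of Convergence of the Ritz Pairs for a Family of Examples.

Fix an integer $m\ge1$ and a probability $0<\eta<1$. The constants implied by $O(\cdot)$ and $\asymp$ depend only on $m$ and $\eta$, and $n$ is assumed large in terms of these two numbers. Let
$$n^{-1/2}\le g\le\tfrac14,\qquad 0<\mu\le 1/n,$$
and put
$$\omega=\mu^5,\qquad \nu=n^{-1/2},\qquad N=n-m-2,\qquad K=\Big\lfloor\frac{\log n}{100\sqrt g}\Big\rfloor .$$
Note that $K\to\infty$ and $K\le n^{1/4}\log n$. Define
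$$t_0=\frac1{1-2g},\qquad t_i=\frac{1-2g}4\Big(3+\cos\frac{(2i-1)\pi}{2N}\Big)\quad(1\le i\le N).$$
Then $1<t_0\le2$, and $1/4<t_i<1-2g$ for $i\ge1$. With $T=\operatorname{diag}(t_0,\dots,t_N)$ and $D=\operatorname{diag}(1,2,\dots,m)$, our matrices are
$$A=\omega I+\operatorname{diag}(0,\;I_m,\;T^{-1}),\qquad M=\operatorname{diag}(\omega^{-1},\;I_m-\mu D,\;T).\tag{3.1}$$

The first three distinct eigenvalues of $A$ are
$$\lambda_1=\omega,\qquad\lambda_2=\omega+1-2g,\qquad\lambda_3=\omega+1 .$$
The eigenvalue $\lambda_3$ has multiplicity $m$, and all others are simple. The eigenvector for $\lambda_2$ lies in the third block. Both matrices are positive definite, and direct calculation gives
$$\|I-MA\|_2\le m\mu,\qquad\kappa_2(A)\le5\mu^{-5},\qquad1-\lambda_j/\lambda_{j+1}\ge g\quad(j=1,2,3).\tag{3.2}$$

Partition the starting vector as $x=(\alpha,w,\xi)$, with $w\in\mathbb R^m$ and $\xi=(\xi_0,\dots,\xi_N)$. For $f\in\mathbb R$, $e\in\mathbb R^m$ and polynomials $\psi,\chi$ in the variable $t$, write
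$$[f,e,\psi]=(f,\,e,\,\psi(T)\xi),\qquad\langle\psi,\chi\rangle=\sum_{i=0}^Nt_i^{-1}\xi_i^2\psi(t_i)\chi(t_i),\qquad\|\psi\|^2=\langle\psi,\psi\rangle .$$
For $v=[f,e,\psi]$ we have $\|v\|_2^2=f^2+\|e\|_2^2+\langle t\psi,\psi\rangle$ and
$$v^T(A-\lambda_1I)v=\|e\|_2^2+\|\psi\|^2,\qquad v^T(A-\lambda_3I)v=-f^2+\langle(1-t)\psi,\psi\rangle.\tag{3.3}$$
The preconditioning step with shift $\lambda_1+\delta$ is described by
$$v-M\big(A-(\lambda_1+\delta)I\big)v=\big[(1+\delta/\omega)f,\ \ (\delta I+(1-\delta)\mu D)e,\ \ \delta t\psi\big].\tag{3.4}$$

The first lemma says that polynomials of degree at most $K$ do not detect $\lambda_2$.

LEMMA 3.1. *There is $R=R(m,\eta)$ such that a random start has the following properties with probability at least $1-\eta$.*

1. *The moduli of $\alpha$ and of the entries of $w$ lie in $[1/R,R]$.*
2. *On polynomials of degree at most $K$, the form $\langle\cdot,\cdot\rangle$ is an inner product and $\langle(1-t)\psi,\psi\rangle\ge g\|\psi\|^2$.*
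3. *Let $\phi_0,\dots,\phi_K$ be the orthonormal polynomials with positive leading coefficients, and put $b_j=\langle t\phi_{j-1},\phi_j\rangle$ and $\bar t=\langle t\phi_0,\phi_0\rangle$. Then $\phi_0\asymp\nu$, $b_j\asymp1$ and $1-\bar t\asymp1$.*

*Proof.* Choose $R$ so that property 1 and $|\xi_0|\le R$ hold with probability at least $1-\eta/2$. Put $s=4t/(1-2g)-3$. The scaled Chebyshev polynomials $\chi_0=1$ and $\chi_j=\sqrt2\cos(j\arccos s)$, $1\le j\le K$, are orthonormal for the norm $|\psi|_*^2=N^{-1}\sum_{i\ge1}\psi(t_i)^2$.

The matrix with entries $N^{-1}\sum_{i\ge1}(\xi_i^2-1)\chi_j(t_i)\chi_l(t_i)$ has expected squared Frobenius norm at most $8(K+1)^2/N$, which tends to zero. Its norm is therefore at most $1/2$ with probability at least $1-\eta/2$. In that event, for every $\psi$ of degree at most $K$,
$$\tfrac12N|\psi|_*^2\le\Sigma:=\sum_{i\ge1}t_i^{-1}\xi_i^2\psi(t_i)^2\le6N|\psi|_*^2 .$$

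At $t=t_0$ we have $1<s\le1+48g$, so $\operatorname{arccosh}s\le10\sqrt g$ and $\chi_j(t_0)^2\le2n^{1/5}$. The term $i=0$ of $\|\psi\|^2$ is thus at most $2R^2(K+1)n^{1/5}|\psi|_*^2\le\Sigma/5$. Since $1-t_0\ge-4g$ and $1-t_i\ge2g$ for $i\ge1$,
$$\langle(1-t)\psi,\psi\rangle\ge2g\Sigma-\tfrac45g\Sigma\ge g\|\psi\|^2 .$$
This proves property 2. We have also shown that $\|\psi\|\asymp\sqrt n\,|\psi|_*$, so $\phi_0\asymp\nu$.

The number $b_j$ is the ratio of the least norms of monic polynomials of degrees $j$ and $j-1$. For $|\cdot|_*$ this ratio lies in $[1/16,1/4]$, so $b_j\asymp1$. Finally, the Cauchy–Schwarz inequality for the positive form in property 2 gives $b_1^2\le(1-\bar t)\langle(1-t)\phi_1,\phi_1\rangle\le1-\bar t\le1$. $\square$

From now on $x$ has these three properties. The next lemma will control the directions of the basis vectors within the eigenspace of $\lambda_3$. Given unit vectors $d_2,d_3,\ldots$ in $\mathbb R^m$, let $\Pi_j$ be the orthogonal projection onto
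$$\operatorname{span}\{d_i:\ \max(2,j-m)\le i\le j-2\}^\perp .$$
Angles are taken between lines, and a bound on an angle includes the assertion that both vectors are nonzero.

LEMMA 3.2. *There are $\sigma,\rho_0>0$, depending only on $m$ and $R$, with the following property. Suppose that $k\rho\le\rho_0$ and*
$$\angle(d_2,Dw)\le\rho,\qquad\angle(d_j,D\Pi_jd_{j-1})\le\rho\quad(3\le j\le k).$$
*Then any $m$ or fewer consecutive vectors among $d_2,\dots,d_k$ form a matrix whose smallest singular value is at least $\sigma$.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Put $(u,v)=u^TD^{-1}v$.

First let $\rho=0$. We show by induction that the recursion is well defined and that $m$ or fewer consecutive vectors are independent. For $j\le m+1$ we have $d_j=q(D)Dw$ with $q$ of exact degree $j-2$. These vectors are independent, since $w$ has no zero entry and the diagonal entries of $D$ are distinct. As long as independence holds up to index $j-1$, we have $\Pi_jd_{j-1}\ne0$, and hence
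$$(d_j,d_{j-1})\ne0,\qquad(d_j,d_i)=0\quad(2\le j-i\le m).\tag{3.5}$$
Suppose that $j\ge m+2$ and $\sum_{i=j-m+1}^jc_id_i=0$, and let $i$ be the first index with $c_i\ne0$. Taking the product with $d_{i-1}$ contradicts (3.5). This completes the induction.

The recursion is continuous wherever these independence conditions hold, and $w$ ranges over a compact set. Hence there is $\sigma>0$ such that, for all sufficiently small $\rho$, the conclusion holds with $2\sigma$ for the vectors of index at most $2m+3$.

Now let $j>2m+3$, and assume the conclusion up to index $j-1$. The products which vanish in (3.5) are now $O(\rho)$. Thus, for $m+4\le i\le j$, both $d_i$ and $d_{i-m-2}$ have products $O(\rho)$ with the $m-1$ uniformly independent vectors $d_{i-m},\dots,d_{i-2}$. It follows that
$$d_i=\pm d_{i-m-2}+O(\rho).$$
Shift the indices of $d_{j-m+1},\dots,d_j$ down by $m+2$ repeatedly, until the first lies in $[2,m+3]$. Up to signs, this changes the vectors by $O(j\rho)$. Their smallest singular value is therefore at least $2\sigma-O(j\rho)$, which is at least $\sigma$ if $\rho_0$ is small. $\square$

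The period $m+2$ in this proof is the classical one for cycles of orthoschemes, also called Napier cycles [5].

We now run the iteration with $\ell=1$ and without a stopping test. Let $\widehat\lambda_k$ be the smallest Ritz value on $\mathcal V_k$, and let $r_k$ be the residual of its unit Ritz vector. We will construct vectors
$$z_j=[F_j,G_j,\phi_j],\qquad F_j\neq0,\qquad\mathcal V_k=\operatorname{span}\{z_0,\dots,z_{k-1}\}.$$
Their sizes and directions are recorded by
$$\gamma_j=1\ \ (j\le1),\qquad\gamma_j=\|G_j\|_2,\quad d_j=G_j/\gamma_j\ \ (j\ge2),\qquad h_j=\gamma_j/|F_j|\ \ (j\ge0).$$
The convention $\gamma_j=1$ includes negative $j$.

THEOREM 3.3. *Such vectors $z_0,\dots,z_K$ exist, and $d_2,\dots,d_K$ satisfy the conclusion of Lemma 3.2. Moreover*
$$\|r_1\|_2\asymp1,\qquad\|r_2\|_2\asymp\mu^5\sqrt n,\qquad h_2\asymp\mu^6,\qquad\gamma_2\asymp\mu^{-9}n^{-3/2},\tag{3.6}$$
*and, uniformly for $3\le k\le K$,*
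$$\|r_k\|_2\asymp\frac{h_{k-1}}{\gamma_{k-1-m}},\qquad h_k\asymp\frac{\mu h_{k-1}}{\gamma_{k-1-m}^2},\qquad\gamma_k\asymp\frac{\mu\gamma_{k-1}}{h_{k-1}^2}.\tag{3.7}$$

*Proof.* Take $z_0=\phi_0x$. By (3.3), $\delta_1=\widehat\lambda_1-\lambda_1\asymp1$. The Euclidean product of $(A-\widehat\lambda_1I)z_0$ with $[0,0,\phi_1]$ is $-\delta_1b_1$, so $\|r_1\|_2\asymp1$. Since $\phi_1=(t-\bar t)\phi_0/b_1$, formula (3.4) gives $z_1$, with
$$F_1=b_1^{-1}\phi_0\alpha\,(\delta_1^{-1}+\omega^{-1}-\bar t),\qquad G_1=b_1^{-1}\phi_0\big((1-\bar t)w+O(\mu)\big).$$
Thus $h_0\asymp\sqrt n$, $h_1\asymp\omega\sqrt n$ and $\|G_0\|_2\asymp\|G_1\|_2\asymp\nu$.

*Relations used at every step.* Let $k\ge2$ and suppose that $z_0,\dots,z_{k-1}$ have been constructed. Suppose also that $\delta=\widehat\lambda_k-\lambda_1$ is small, which we will check each time with a trial vector. Since $\lambda_2-\lambda_1\ge1/2$, the Ritz vector can be scaled to
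$$y=[1,e,\psi]=\sum_{j<k}c_jz_j,\qquad\|y\|_2\asymp1 .$$
Put $a^2=\|e\|_2^2+\|\psi\|^2$. Then $a>0$, $|c_j|\le a$, $\delta\asymp a^2$ and $\|r_k\|_2\asymp a$. The Galerkin conditions are
$$(1-\delta)e^TG_j+\langle(1-\delta t)\psi,\phi_j\rangle=\delta F_j\qquad(0\le j<k).\tag{3.8}$$

Write $t\psi=\sum_{j\le k}q_j\phi_j$. The three-term recurrence gives $q_k=b_kc_{k-1}$ and $q_j=O(|c_{j-1}|+|c_j|+|c_{j+1}|)$, where undefined coefficients are zero. If $c_{k-1}\neq0$, we obtain $z_k$ by applying (3.4) to $y$ and subtracting $\delta\sum_{j<k}q_jz_j$:
$$\begin{aligned}\delta q_kF_k&=1+\delta/\omega-\delta\sum_{j<k}q_jF_j,\\ \delta q_kG_k&=(\delta I+(1-\delta)\mu D)e-\delta\sum_{j<k}q_jG_j.\end{aligned}\tag{3.9}$$

*The step $k=2$.* The trial vector $z_1/F_1$ gives $a=O(h_1)$. Hence $c_0F_0=O(\omega)$, and $c_0F_0+c_1F_1=1$ implies $|c_1|\asymp h_1\asymp a$. By (3.8) with $j=0$, we have $c_0=O(\nu a)$. Therefore $e=c_0G_0+c_1G_1$ satisfies $\|e\|_2\asymp\nu a\asymp\omega$ and $\angle(e,w)=O(\nu)$. Now (3.9) gives
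$$\delta q_2F_2=1+O(\nu),\qquad\delta q_2G_2=\mu De+O(\delta\|e\|_2),\qquad\delta|q_2|\asymp h_1^3 .$$
This proves (3.6) and $\angle(d_2,Dw)=O(\nu)$.

*The induction hypothesis.* Let $3\le k\le K$. We assume that $d_2,\dots,d_{k-1}$ satisfy the conclusion of Lemma 3.2 and that
$$h_j\le\nu h_{j-1}\quad(1\le j<k),\qquad\frac1\nu\le\frac{\gamma_j}{\gamma_{j-1}}\le\frac{\nu\mu}{h_j^2}\quad(2\le j<k).\tag{3.10}$$
For $k=3$ this follows from the estimates above. Only these assumptions and the first two steps are used below, so the implied constants do not grow with $k$. Put
$$h=h_{k-1},\qquad l=k-1-m,\qquad\gamma=\gamma_l,\qquad j_0=\max(2,l+1).$$
Note that $h=O(\mu^6)$ and $\gamma=\gamma_{j_0-1}$.

*The size of the error.* If $l\le1$, the trial vector $z_{k-1}/F_{k-1}$ gives $\delta\le2h^2$. If $l\ge2$, then $d_l,\dots,d_{k-2}$ is a well conditioned basis of $\mathbb R^m$, so
$$G_{k-1}/F_{k-1}=\sum_{j=l}^{k-2}\beta_jG_j,\qquad\beta_j=O(h/\gamma_j).$$
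Here $\beta_jF_j=O(h/h_j)=O(\nu)$. The trial vector $z_{k-1}/F_{k-1}-\sum\beta_jz_j$ therefore has the form $[1+O(\nu),0,\chi]$ with $\|\chi\|=O(h/\gamma)$. In both cases $\delta=O(h^2/\gamma^2)$ and $a=O(h/\gamma)$.

For the reverse inequality, consider
$$\sum_{j=j_0}^{k-1}c_j\gamma_jd_j=e-\sum_{j<j_0}c_jG_j.\tag{3.11}$$
The left side has at most $m$ terms, and the right side is $O(a\gamma)$. Using also $|c_j|\le a$ for $j<j_0$, we obtain
$$|c_j|\gamma_j=O(a\gamma)=O(h)\qquad(0\le j<k).\tag{3.12}$$
Thus $c_jF_j=O(h/h_j)$. Since $\sum c_jF_j=1$, (3.10) gives $c_{k-1}F_{k-1}=1+O(\nu)$, and so $|c_{k-1}|\gamma_{k-1}\asymp h$. Comparison with (3.12) yields
$$a\asymp h/\gamma,\qquad\delta\asymp h^2/\gamma^2,\qquad|q_k|\asymp h/\gamma_{k-1}.\tag{3.13}$$
This proves the first relation in (3.7).

*The component $e$.* For $2\le j<k$, division of (3.8) by $\gamma_j$ gives
$$(1-\delta)e^Td_j=\pm\,\delta/h_j+O(a/\gamma_j).$$
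The two terms on the right have orders $(h/\gamma^2)(h/h_j)$ and at most $(h/\gamma^2)(\gamma/\gamma_j)$. Hence, by (3.10),
$$|e^Td_{k-1}|\asymp h/\gamma^2,\qquad e^Td_j=O(\nu h/\gamma^2)\quad(j_0\le j\le k-2).$$
If $l\ge1$, the vectors $d_{j_0},\dots,d_{k-1}$ form a well conditioned basis. If $l<1$, then $\gamma=1$ and $\|e\|_2\le a=O(h)$. In both cases
$$\|e\|_2\asymp h/\gamma^2,\qquad e=\Pi_ke+O(\nu\|e\|_2).$$
If $l\ge1$, the range of $\Pi_k$ is the line spanned by $\Pi_kd_{k-1}$. If $l<1$, then (3.11) gives $\Pi_ke=c_{k-1}\gamma_{k-1}\Pi_kd_{k-1}+O(\nu a)$, and $a\asymp\|e\|_2$. In both cases
$$\angle(e,\Pi_kd_{k-1})=O(\nu).\tag{3.14}$$

*The new basis vector.* By (3.12), $q_j=O(h/\gamma_{j-1})$. Therefore (3.10) gives
$$\sum_{j<k}|q_j|\gamma_j=O\Big(h+\nu\mu h\sum_{j=2}^{k-1}h_j^{-2}\Big)=O(\nu\mu/h).$$
For $j<k$ we have $\|G_j\|_2\le\gamma_j$ and $|F_j|\le\gamma_j/h$. Also $\delta=O(\mu^{12})$. Thus (3.9) becomes
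$$\delta q_kF_k=1+O(\nu),\qquad\delta q_kG_k=\mu De+O(\nu\mu\|e\|_2).$$
The quotient of these relations gives $h_k\asymp\mu h/\gamma^2$. The second relation and (3.13) give $\gamma_k\asymp\mu\gamma_{k-1}/h^2$. This proves (3.7).

Since $\mu\le\nu^2$ and $h=O(\mu^6)$, these estimates imply (3.10) for $j=k$. By (3.14) we also have $\angle(d_k,D\Pi_kd_{k-1})=O(\nu)$, with a constant independent of $k$. As $K\nu\to0$, Lemma 3.2 applies to $d_2,\dots,d_k$. The induction is complete. $\square$

We turn to the Ritz pairs which are not targeted.

THEOREM 3.4. *Let $2\le p\le m+1$ and $p+2\le k\le K$. The Ritz values on $\mathcal V_k$ satisfy*
$$\lambda_3\le\theta_2\le\dots\le\theta_p\le\lambda_3+O(\gamma_{k-p}^{-2}).$$
*Every unit Ritz vector belonging to one of $\theta_2,\dots,\theta_p$ has residual norm $O(n^{1/4}/\gamma_{k-p})$.*

*Proof.* The vectors of $\mathcal V_k$ with $f=0$ form a subspace of codimension one. On it, $A-\lambda_3I$ is positive semidefinite by (3.3) and Lemma 3.1. Hence $\theta_2\ge\lambda_3$.

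For the upper bound, let $v=[f,e,\chi]=\sum_{j=k-p}^{k-1}\beta_jz_j$ be a unit vector. By (3.10),
$$e-f\,G_{k-1}/F_{k-1}=\sum_{j=k-p}^{k-2}\beta_j\gamma_j\big(d_j+O(\nu)\big).$$
The left side is $O(1)$ and the sum has at most $m$ terms. So $\beta_j\gamma_j=O(1)$ for $j\le k-2$. The same follows for $j=k-1$ from $e=\sum\beta_jG_j$. Thus $\|\chi\|=O(1/\gamma_{k-p})$. By (3.3), $v^T(A-\lambda_3I)v\le\|\chi\|^2$, and the minimax principle gives the bound on $\theta_p$.

Now let $u=[f,e,\chi]$ be a unit Ritz vector for $\theta\in\{\theta_2,\dots,\theta_p\}$. Let $y$, $\psi$ and $a$ refer to the first Ritz pair, as in the preceding proof. The relation $u^T(A-\lambda_3I)y=0$ reads $f=\langle(1-t)\chi,\psi\rangle$, so $|f|\le a\|\chi\|$. By (3.3) and Lemma 3.1,
$$\theta-\lambda_3\ge(g-a^2)\|\chi\|^2\ge\tfrac12g\|\chi\|^2 .$$
Since $g\ge n^{-1/2}$, it follows that $\|\chi\|=O(n^{1/4}/\gamma_{k-p})$. The Rayleigh quotient minimizes the residual norm, so
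$$\|(A-\theta I)u\|_2\le\|(A-\lambda_3I)u\|_2=O(|f|+\|\chi\|)=O(\|\chi\|).\qquad\square$$

## 4. Skipped eigenvalues.

We say that Algorithm 1 *skips* $\lambda_2$ if it produces $p$ outputs, the first in $[\lambda_1,\lambda_1+\epsilon]$ and all others in $[\lambda_3,\lambda_3+\epsilon]$. Until its first output, the algorithm coincides with the iteration of Theorem 3.3.

In the first result all eigenvalues are simple, and the order stays fixed while the tolerance tends to zero.

THEOREM 4.1. *For every $0<\eta<1$ there is $n_0$ with the following property. For all $n\ge n_0$ and $0<\epsilon\le n^{-7}$ there are symmetric positive definite $A$ and $M$ of order $n$ such that:*

1. *$\|I-MA\|_2\le\epsilon^{1/7}$, $\lambda_1=\epsilon^{5/7}$, $\lambda_2\ge1/2$ and $\|A\|_2\le5$.*
2. *All eigenvalues of $A$ are simple, and $1-\lambda_j/\lambda_{j+1}\ge1/4$ for $j=1,2,3$.*
3. *For a random start, with probability at least $1-\eta$, Algorithm 1 with $p=2$ and tolerance $\epsilon$ stops at $k=4$ and skips $\lambda_2$.*

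*Proof.* Take (3.1) with $m=1$, $g=1/4$ and $\mu=\epsilon^{1/7}$. The first two assertions follow from the construction and (3.2). Let $x$ be as in Lemma 3.1. By Theorem 3.3, the first three residual norms have orders $1$, $\mu^5\sqrt n$ and $\mu^6$. All three exceed $\epsilon=\mu^7$.

At the fourth step $\|r_4\|_2\asymp\mu^7/\gamma_2$, which is less than $\epsilon$. The first Ritz value is therefore output, and its error is $O(\epsilon^2)$. By Theorem 3.4 and (3.6), the second Ritz pair on the same subspace has residual norm
$$O(n^{1/4}/\gamma_2)=O(\mu^9n^{7/4})=O(\mu^{29/4}),$$
which is also less than $\epsilon$. It is output at once, and $0\le\theta_2-\lambda_3=O(\gamma_2^{-2})=O(\mu^{15})$. $\square$

Note that $\epsilon/\lambda_1=\epsilon^{2/7}$, so the tolerance is small relative to every eigenvalue. However, the matrices in Theorem 4.1 depend on $\epsilon$. One might still hope that a tolerance of the form $(n\kappa_2(A))^{-C}$ is safe. The next theorem excludes this, and shows that requesting any fixed number of extra eigenvalues is no remedy.

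THEOREM 4.2. *For each $p\ge2$ there are an integer $m$ and constants $c,C>0$, depending only on $p$, with the following property. Let $0<\eta<1$, $n\ge n_0(p,\eta)$, $n^{-1/2}\le g\le1/4$ and $0<\mu\le1/n$. Let $A$ and $M$ be the matrices (3.1), which satisfy (3.2). For a random start, with probability at least $1-\eta$, Algorithm 1 skips $\lambda_2$ for every tolerance in the range*
$$\mu^{\,n^{c/\sqrt g}}\le\epsilon\le\mu^C,\tag{4.1}$$
*and stops with $k\le\log n/(100\sqrt g)$. For $p=2$ one can take $m=4$.*

*Proof.* We show that, after a bounded number of steps, the Ritz pairs $2,\dots,p$ have smaller residuals than the first.

Let $\tau>1$ be the root of
$$\tau^m(\tau-1)^2=4.\tag{4.2}$$
Since $\tau\to1$ as $m\to\infty$, we can choose $m\ge p-1$ so that
$$\tau^{p-1}(\tau^2-1)<4.\tag{4.3}$$
For $m=4$ we have $\tau<1.7$, so (4.3) holds with $p=2$.

Let $x$ be as in Lemma 3.1, and define $X_k,Y_k$ by $h_k=\mu^{1+X_k}$ and $\gamma_k=\mu^{-Y_k}$. Then $Y_j=0$ for $j\le1$, and (3.6) gives $X_2,Y_2\in[4,10]$. For $3\le k\le K$, (3.7) becomes
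$$X_k=X_{k-1}+2Y_{k-1-m}+\zeta_k,\qquad Y_k=Y_{k-1}+2X_{k-1}+\zeta_k'.\tag{4.4}$$
Both $\zeta_k$ and $\zeta_k'$ are $1+O(1/\log n)$, and hence lie in $[0,2]$. Continue the sequences beyond $K$ by (4.4) with $\zeta_k=\zeta_k'=0$.

This is a linear recurrence for the vector $(X_k,Y_k,\dots,Y_{k-m})$, with a nonnegative matrix whose characteristic polynomial is $z^m(z-1)^2-4$. The root $\tau$ is simple. All other roots have smaller modulus, because $|z|\ge\tau$ and $z\ne\tau$ imply $|z-1|>\tau-1$. The eigenvector for $\tau$ is positive and corresponds to the solution $Y_k=\tau^k$, $X_k=\frac12(\tau-1)\tau^k$. The inhomogeneous terms are bounded, so variation of constants gives
$$Y_k=B\tau^k+O(\tau_1^k),\qquad X_k=\tfrac12(\tau-1)B\tau^k+O(\tau_1^k),\tag{4.5}$$
where $1<\tau_1<\tau$. Here $\tau_1$, the implied constants and an upper bound for $B$ depend only on $m$.

At $k=m+2$ every entry of the vector is at least $4$, and the inhomogeneous terms are nonnegative. Comparison with a multiple of the positive eigenvector shows that $B\ge B_0(m)>0$.

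By (3.7), $\|r_k\|_2\asymp\mu^{E_k}$ for $3\le k\le K$, where $E_k=1+X_{k-1}+Y_{k-1-m}$. Using (4.5) and $\tau^{-m}=(\tau-1)^2/4$, we find
$$E_k=B\tau^{k-1}\,\frac{\tau^2-1}4+O(\tau_1^k),\qquad Y_{k-p}=B\tau^{k-1}\,\tau^{1-p}+O(\tau_1^k).$$
By (4.3), there is $k_0\ge p+2$, depending only on $p$, such that $Y_{k-p}\ge E_k+1$ for $k\ge k_0$. For $k_0\le k\le K$, Theorem 3.4 now shows that the residual norms of the Ritz pairs $2,\dots,p$ are $O(\mu^{3/4}\|r_k\|_2)$. The same bound holds for $\theta_p-\lambda_3$. For large $n$, all these quantities are less than $\|r_k\|_2$.

Choose $C\ge6$, depending only on $p$, so that $E_k\le C-1$ for $3\le k<k_0$. Then $\|r_k\|_2>\mu^C$ for all $k<k_0$. At the other end, $K\to\infty$ gives
$$E_K-1\ge\tau^{(K+1)/2}\ge n^{c/\sqrt g},\qquad c=\frac{\log\tau}{200},$$
so $\|r_K\|_2$ is less than the left side of (4.1).

For any $\epsilon$ in (4.1), the first $k$ with $\|r_k\|_2<\epsilon$ therefore lies in $[k_0,K]$. At that step the algorithm outputs $\theta_1=\lambda_1+O(\epsilon^2)$. It then outputs $\theta_2,\dots,\theta_p\in[\lambda_3,\lambda_3+\epsilon]$ without enlarging the subspace. $\square$

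## 5. Conclusions.

The quantities which govern the asymptotic rate for $\lambda_1$ in [11] do not determine a tolerance at which the sequential algorithm finds $\lambda_2$. This does not contradict the theorems of [11], which concern the smallest eigenvalue only. It shows that their extension to several eigenvalues needs further information, such as the localization hypothesis of [2] or an independent check of the output as in [8].

Taking $p=2$ and $\mu=1/n$ in Theorem 4.2 gives a quantitative lower bound. For large $n$ and $n^{-1/2}\le g\le 1/4$, consider the problems with $\|I-MA\|_2\le4/n$, $\kappa_2(A)\le5n^5$, $\lambda_2\ge1/2$ and first three relative gaps at least $g$. If all tolerances below $\epsilon_0$ give the correct second eigenvalue with probability at least $1/2$ throughout this class, then
$$\log(1/\epsilon_0)\ge n^{c/\sqrt g}.$$
With $M=A^{-1}$, Theorem 2.1 shows that $\log(1/\epsilon_0)=O(\log n)$ suffices to make the skip unlikely. In the examples the algorithm stops on the very subspace on which it accepts $\lambda_1$, so no change in the rule for later expansions can prevent the failure.

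These are worst-case results in exact arithmetic. The preconditioner is tuned to $A$, the ratio $\lambda_2/\lambda_1$ is large, and the constants have not been optimized. We make no claim about multigrid preconditioners, about block versions of the algorithm, or about versions which restart before the first eigenvalue is accepted.
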